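\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\bb{{\boldsymbol\beta}}
\def\bg{{\boldsymbol\gamma}}
\def\bxi{{\boldsymbol\xi}}
\def\bmu{{\boldsymbol\mu}}
\def\bT{{\boldsymbol\Theta}}
\def\bx{{\bf x}}
\def\bu{{\bf u}}
\def\bw{{\bf w}}
\def\bh{{\bf h}}
\def\bfe{{\bf e}}
\def\bfb{{\bf b}}
\def\bJ{{\bf J}}
\def\bQ{{\bf Q}}
\def\cS{\mathcal{S}}
\def\cI{\mathcal{I}}
\def\cF{\mathcal{F}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cO{\mathcal{O}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem*{AssumptionA}{Assumption A$'$}
\newtheorem*{AssumptionB}{Assumption B$'$}
\newtheorem*{AssumptionD}{Assumption D$'$}

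\begin{document}

\begin{center}
\LARGE Bias Corrected Logistic Regression after Variable Selection\\[0.2cm]
\Large A Short Proof under Stable Selection\\ and a Counterexample under Sure Screening
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The SILAB method of Zhang, Guerrier and Li (2024) selects a submodel of a logistic regression with the Lasso and then fits a bias corrected maximum likelihood estimator to the same data. Their two main theorems state that, under sure screening and conditions on the design, the studentized estimator is asymptotically standard normal and the bias is $o(n^{-3/4})$. We show that both theorems are false as stated: in an example satisfying their assumptions, the limit is not standard normal and the bias has exact order $n^{-1/2}$. We then give a short, self-contained proof of all the conclusions of the two theorems when the selection is stable, meaning that it agrees with a non-underfitted submodel independent of the responses, except with probability $o(1)$ for normality and $o(n^{-3/4})$ for the bias. The proof assumes a submodel size $o(n^{1/2})$, a well conditioned design with bounded fourth moments, bounded linear predictors, and a margin between the true parameter and the boundary of the parameter space. Throughout, the bias correction is computed without Monte Carlo error.
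\end{abstract}

\section{Introduction}
\label{sec:intro}

In the logistic regression model, one observes independent responses
\begin{equation}\label{eqn:model}
Y_i\sim\text{Bernoulli}\{g(\bx_i\trans\bb^*)\}\quad\text{with}\quad g(x)\equiv\frac{e^x}{1+e^x},\quad i\in[n]\equiv\{1,\ldots,n\},
\end{equation}
where the covariates $\bx_i\in\mathbb{R}^d$ are deterministic and $d$ may exceed $n$. When $\bb^*$ is sparse, a simple way to obtain a Confidence Interval (CI) for one coefficient $\beta^*_{j_0}$ is to select a small submodel and refit it. \citet{ZGL}, hereafter ZGL, refit with a Bias Corrected Maximum Likelihood Estimator (BC-MLE). It is defined by indirect inference \citep{GMR} and computed by the iterative bootstrap \citep{Kuk,G19}.

Three lines of work bear on this procedure. First, the asymptotic normality of the Maximum Likelihood Estimator (MLE) in growing dimension was studied by \citet{Portnoy} and \citet{HeShao}. \citet{Kuchibhotla} obtained deterministic linear expansions that hold uniformly over submodels, and \citet{Spokoiny} obtained dimension-free expansions with a cubic remainder, with applications to logistic regression and to bias correction. Second, \citet{JINI} bounded the bias of indirect inference estimators in growing dimension, under assumptions on the bias function of the initial estimator. Third, estimators refitted after selection are known to be non-normal in general (see e.g., \citealt{LP}). For linear models, \citet{ZWS} restored normality by giving conditions under which the Lasso selects a deterministic set with probability tending to one.

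\subsection{Problem formulation}
\label{sec:problem}

Let $\wh{\cS}$ be the submodel chosen by the Split Intersection LAsso (SILA) of ZGL, recalled in Section~\ref{sec:counter}. Their SILAB estimator $\wh\beta_{j_0}$ is the BC-MLE of $\beta^*_{j_0}$ on $\wh{\cS}$. Let $\sigma^2_{j_0}$ be the asymptotic variance attached to that submodel and $\wh\sigma^2_{j_0}$ its plug-in estimator. ZGL make four assumptions: A on the submodel, B on the design, C on eighth moments of the design, and D on the selection. The last one is a \textit{sure screening} condition: with probability tending to one, $\wh{\cS}$ contains the support of $\bb^*$, has size $o\{(n/\log n)^{1/2}\}$ and has a regular parameter space. Under B and D, and also C for the variance, their Theorems~1 and~2 assert respectively that
\begin{gather}
T_n\equiv\sqrt n(\wh\beta_{j_0}-\beta^*_{j_0})/\wh\sigma_{j_0}\overset{D}{\to}\mathcal N(0,1),\label{eqn:claim1}\\
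\E(\wh\beta_{j_0})-\beta^*_{j_0}=o(n^{-3/4})\quad\text{and}\quad\E(\wh\sigma_{j_0}^2-\sigma^2_{j_0})=o(n^{-1/2}).\label{eqn:claim2}
\end{gather}
We place $\sigma^2_{j_0}$ inside the expectation because it depends on $\wh{\cS}$.

A proof has to analyze the BC-MLE on a deterministic submodel and then pass to $\wh{\cS}$. For the second step, Section~3.1 of ZGL conditions on the screening event and applies the limit for deterministic submodels. However, $\wh{\cS}$ still depends on the responses on that event, and this step cannot be repaired without a further assumption.

\subsection{Main results and contributions}
\label{sec:contributions}

We do not prove \eqref{eqn:claim1} and \eqref{eqn:claim2} under the assumptions of ZGL, since they fail in that generality. Our results concern the BC-MLE computed without Monte Carlo error, and they are as follows.
\begin{itemize}
\item We give a short proof of \eqref{eqn:claim1} and \eqref{eqn:claim2} on a deterministic non-underfitted submodel of size $p=o(n^{1/2})$ (Propositions~\ref{prop:normal} and~\ref{prop:bias}). It uses three of the five conditions in Assumption~B and a quantitative form of the interior point condition in Assumption~A. It needs neither Assumption~C nor the logarithmic factor in the size condition.
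\item We extend these conclusions to any selection rule that agrees, with sufficiently high probability, with such a submodel chosen independently of the responses (Theorems~\ref{thm:normal} and~\ref{thm:bias}). For an arbitrary rule choosing among not too many such submodels, we give a necessary and sufficient condition for \eqref{eqn:claim1}.
\item We exhibit a design and a tuning of the SILA for which the assumptions of ZGL hold, while \eqref{eqn:claim1} and the first part of \eqref{eqn:claim2} fail (Theorem~\ref{thm:counter}).
\end{itemize}

The proof is organized around one comparison. If $\wt\bb$ is the MLE on the submodel and $\bfb$ is its bias function, then $\wt\bb-\bfb(\bb^*)$ is exactly unbiased, and we show that the BC-MLE lies within $\cO\{(p/n)^{3/2}\}$ of it in mean. Normality and both bias bounds follow from this. The required control of $\bfb$ comes from a single Taylor expansion, read in operator norm so that no factor of $p$ is lost. No limit theorem for M-estimators, no assumption on $\bfb$ and no result of ZGL is used. We have not had access to the supplement containing the proofs of ZGL, so our comparisons are with their statements and main text.

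The ingredients have precedents. The leading bias term goes back to \citet{CoxSnell}. Our expansion of the MLE is an elementary version of those of \citet{Spokoiny}, and we use it across submodels as in \citet{Kuchibhotla}. The reduction to increments of $\bfb$ appears in \citet{JINI}, and geometric convergence of the iterative bootstrap in \citet{G20}. The counterexample adapts the two-regressor phenomenon described by \citet{LP} to the SILA, and it identifies the Lasso support by the witness method of \citet{Wainwright}.

\subsection{Organization and notations}

Section~\ref{sec:fixed} treats a deterministic submodel. Section~\ref{sec:selected} treats a selected submodel and contains the counterexample. Section~\ref{sec:discussion} discusses what remains open. Complete proofs are given in the Supplementary Materials that follow it.

We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of a linear or multilinear map, $D^k$ for the $k$th derivative, $\bfe_k$ for the $k$th coordinate vector and $\Phi$ for the standard normal distribution function. A subscript $\cS$ extracts the coordinates in $\cS\subseteq[d]$. The positive constants $c,C$ may change from line to line and depend only on $c_0,C_0$ in Assumption~B$'$ below. A vector is $\cO(a)$ if its norm is at most $Ca$.

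\section{Bias correction on a non-underfitted submodel}
\label{sec:fixed}

Fix positive constants $c_0,C_0$ and positive sequences $p_n,r_n$ such that
\[
p_n^2/n\to0\quad\text{and}\quad nr_n^2/(p_n+\log n)\to\infty .
\]
We call a deterministic submodel $\cS$ of size $p$, with parameter space $\bT_\cS\subset\mathbb{R}^p$, \textit{admissible} if it satisfies the next two assumptions. All bounds below hold for $n$ beyond a threshold that is the same for all admissible submodels.

\begin{AssumptionA}
(i) $\cS$ contains $j_0$ and the support of $\bb^*$; (ii) $p\le p_n$; (iii) $\bT_\cS$ is compact and convex, and contains the closed ball of radius $3r_n$ centered at $\bb^*_\cS$.
\end{AssumptionA}

\begin{AssumptionB}
For all unit vectors $\bu\in\mathbb{R}^p$ and all $\bg\in\bT_\cS$,
\[
\frac1n\sum_{i=1}^n(\bu\trans\bx_{i,\cS})^4\le C_0,\qquad\frac1n\sum_{i=1}^n(\bu\trans\bx_{i,\cS})^2\ge c_0,\qquad\min_{i\in[n]}g'(\bx_{i,\cS}\trans\bg)\ge c_0 .
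\]
\end{AssumptionB}

Assumption~B$'$ consists of parts (ii), (iii) and (v) of Assumption~B of ZGL. Assumption~A$'$(iii) quantifies their requirement that $\bb^*_\cS$ be an interior point. Some margin is necessary, since an estimator confined to a ball of radius $1/n$ around $\bb^*_\cS$ cannot satisfy \eqref{eqn:claim1}. The margin is automatic if $\bT_\cS$ and $\bb^*_\cS$ do not vary with $n$. Moreover, it places no restriction on the design or on $\bb^*$. Indeed, the fourth moment bound gives $\|\bx_{i,\cS}\|\le(C_0n)^{1/4}$. Replacing $\bT_\cS$ by its closed $n^{-1/4}$-neighborhood therefore preserves Assumption~B$'$, with a smaller $c_0$, and yields the margin with $r_n=n^{-1/4}/3$.

Let $\wt\bb_\cS$ maximize the likelihood of the submodel over $\bT_\cS$. It equals the root of the score equation whenever that root lies in $\bT_\cS$. Its bias function is $\bfb(\bg)\equiv\E_\bg(\wt\bb_\cS)-\bg$, where $\E_\bg$ refers to responses drawn from the submodel with parameter $\bg$. The BC-MLE and the iterative bootstrap are defined respectively by
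\begin{equation}\label{eqn:bc}
\wh\bb_\cS=\wt\bb_\cS-\bfb(\wh\bb_\cS)\qquad\text{and}\qquad\wh\bb_\cS^{(k)}=\wt\bb_\cS-\bfb(\wh\bb_\cS^{(k-1)}),\quad\wh\bb_\cS^{(0)}=\wt\bb_\cS .
\end{equation}
As in the definition of the BC-MLE by ZGL, the expectation in $\bfb$ is exact; their algorithm approximates it by simulation. In our results, $\wh\bb_\cS$ may be either a solution in $\bT_\cS$ or any iterate with $k\ge1$. The index $k$ may depend on the data, so the stopping tolerance plays no role. If this prescription gives no point of $\bT_\cS$, an arbitrary point of $\bT_\cS$ is used.

For a unit vector $\bu$, define the average score, the average information and the variance
\begin{gather*}
\bxi_\cS\equiv\frac1n\sum_{i=1}^n\{Y_i-g(\bx_i\trans\bb^*)\}\bx_{i,\cS},\qquad
\bJ_\cS(\bg)\equiv\frac1n\sum_{i=1}^ng'(\bx_{i,\cS}\trans\bg)\bx_{i,\cS}\bx_{i,\cS}\trans,\\
\sigma_\cS^2(\bg)\equiv\bu\trans\bJ_\cS(\bg)^{-1}\bu .
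\end{gather*}
The studentized estimator and its linear approximation are
\[
T_\cS\equiv\frac{\sqrt n\,\bu\trans(\wh\bb_\cS-\bb^*_\cS)}{\sigma_\cS(\wh\bb_\cS)}\qquad\text{and}\qquad L_\cS\equiv\frac{\sqrt n\,\bu\trans\bJ_\cS(\bb^*_\cS)^{-1}\bxi_\cS}{\sigma_\cS(\bb^*_\cS)} .
\]

\begin{Proposition}\label{prop:normal}
Let $\cS$ be admissible. There is a constant $C_1$, depending only on $c_0$, such that the event $\cG_\cS\equiv\{C_1\|\bxi_\cS\|<r_n\}$ has probability at least $1-n^{-2}$ and the following holds on it. The first equation in \eqref{eqn:bc} has a unique solution in $\bT_\cS$, the iterates remain in $\bT_\cS$ and converge to it, and
\begin{equation}\label{eqn:TL}
|T_\cS-L_\cS|\le C\sqrt n\,(\|\bxi_\cS\|^2+p/n).
\end{equation}
The right side has expectation at most $Cpn^{-1/2}$, and $\sup_t|\Pr(L_\cS\le t)-\Phi(t)|\le Cn^{-1/2}$. In particular, $T_\cS\overset{D}{\to}\mathcal N(0,1)$.
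\end{Proposition}

Inequality \eqref{eqn:TL} holds for every outcome in $\cG_\cS$, which will allow us to apply it to a selected submodel. We next turn to the biases.

\begin{Proposition}\label{prop:bias}
Let $\cS$ be admissible. Then $\E\|\wh\bb_\cS-\bb^*_\cS\|^2\le Cp/n$, and
\[
\|\E(\wh\bb_\cS)-\bb^*_\cS\|\le C(p/n)^{3/2},\qquad|\E\{\sigma_\cS^2(\wh\bb_\cS)\}-\sigma_\cS^2(\bb^*_\cS)|\le Cp/n .
\]
\end{Proposition}

Since $p=o(n^{1/2})$, these two bounds are $o(n^{-3/4})$ and $o(n^{-1/2})$, which are the orders in \eqref{eqn:claim2}.

\begin{Remark}
For fixed $p$, Proposition~3 of ZGL states the smaller order $o(n^{-1})$ for the bias of the variance estimator. This is not needed for \eqref{eqn:claim2}, and it does not hold in general. Take $p=1$, $\bx_{i,\cS}=1$, $\bb^*={\bf 0}$ and $\bT_\cS=[-1,1]$. Then $\sigma_\cS^2(\gamma)=2+2\cosh\gamma\ge\sigma_\cS^2(0)+\gamma^2$, so Proposition~\ref{prop:normal} and Fatou's lemma show that this bias is at least $\{4+o(1)\}/n$.
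\end{Remark}

\section{Inference on a selected submodel}
\label{sec:selected}

Let $\wh{\cS}$ be a random submodel containing $j_0$. From now on, $\bu$ is the coordinate vector of $j_0$ in each submodel. Thus $\wh\beta_{j_0}=\bu\trans\wh\bb_{\wh{\cS}}$, $\wh\sigma^2_{j_0}=\sigma^2_{\wh{\cS}}(\wh\bb_{\wh{\cS}})$, $\sigma^2_{j_0}=\sigma^2_{\wh{\cS}}(\bb^*_{\wh{\cS}})$ and $T_n=T_{\wh{\cS}}$.

\subsection{Conditions for valid inference}
\label{sec:valid}

The following stability condition justifies treating the selected submodel as fixed.

\begin{AssumptionD}
There is a possibly random submodel $\cS^\circ$, independent of $(Y_i)_{i\in[n]}$ and taking only admissible values, such that $\eta_n\equiv\Pr(\wh{\cS}\ne\cS^\circ)\to0$.
\end{AssumptionD}

The submodel $\cS^\circ$ may contain irrelevant variables and may depend on a random split of the sample. With $\cS^\circ$ deterministic, this is the kind of property that \citet{ZWS} established for the Lasso in linear models.

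\begin{Theorem}\label{thm:normal}
(i) Under Assumption~D$'$, we have $T_n\overset{D}{\to}\mathcal N(0,1)$.

(ii) Suppose instead that $\Pr(\wh{\cS}\in\cF_n)\to1$ for a deterministic family $\cF_n$ of admissible submodels with $\log|\cF_n|=o\{\min(n^{1/2},nr_n^2)\}$. Then $T_n-L_{\wh{\cS}}\to0$ in probability. Hence \eqref{eqn:claim1} holds if and only if $L_{\wh{\cS}}\overset{D}{\to}\mathcal N(0,1)$.
\end{Theorem}

In the setting of part (ii), the validity of \eqref{eqn:claim1} is a property of the selection rule, and the bias correction has no influence on it. For example, suppose that the off-diagonal entries in row $j_0$ of $\bJ_\cS(\bb^*_\cS)$ vanish for every $\cS\in\cF_n$. Then $L_\cS$ is the same for all these submodels, and \eqref{eqn:claim1} holds however $\wh{\cS}$ is chosen among them.

\begin{Theorem}\label{thm:bias}
Suppose that Assumption~D$'$ holds and that every possible value $\cS$ of $\wh{\cS}$ satisfies Assumption~B$'$ with $\bb^*_\cS\in\bT_\cS$. Then
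\[
|\E(\wh\beta_{j_0})-\beta^*_{j_0}|\le C\{(p_n/n)^{3/2}+\eta_n\}\quad\text{and}\quad|\E(\wh\sigma^2_{j_0}-\sigma^2_{j_0})|\le C(p_n/n+\eta_n).
\]
In particular, the first part of \eqref{eqn:claim2} holds if $\eta_n=o(n^{-3/4})$, and the second if $\eta_n=o(n^{-1/2})$.
\end{Theorem}

\subsection{A counterexample for the split intersection lasso}
\label{sec:counter}

The SILA divides $[n]$ uniformly at random into halves $\cI_1,\cI_2$. On each half, it minimizes $-2\times\text{log-likelihood}+\lambda\|\bb\|_1$ for $\lambda$ in a grid $\Lambda$, and picks one $\lambda$ by an information criterion. The grid is chosen so that the support sizes lie strictly between two tuning parameters $\delta_1$ and $\delta_2$. The output $\wh{\cS}$ is the intersection of the two chosen supports, with $j_0$ added.

Let $n$ run through multiples of four, let $3\le d\le n^2$ and put $z_i\equiv(-1)^i$. Consider
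\begin{equation}\label{eqn:design}
x_{i1}=1,\quad x_{i2}=1+z_i,\quad|x_{ij}|\le\tfrac12\ \text{ for }j\ge3,\quad\bb^*=(1,0,\ldots,0)\trans,\quad j_0=1,
\end{equation}
where the columns $j\ge3$ are otherwise arbitrary. Take $\bT_\cS=\{\bg:\|\bg\|_1\le2\}$ for every $\cS$, and write $\theta\equiv g(1)$ and $v\equiv\theta(1-\theta)$.

The submodels $\{1\}$ and $\{1,2\}$ have bounded nonzero covariate vectors, fixed nonsingular normalized Gram matrices and fixed parameter spaces. They therefore satisfy Assumptions~A, B and~C of ZGL, and they are admissible with $p_n=2$ and $r_n=1/5$. One may also read ZGL as imposing B and C on every submodel containing $j_0$. That reading is met by taking $d=3$ and a third column with entries $\pm1/2$ that is orthogonal to the first two.

\begin{Theorem}\label{thm:counter}
There is an absolute constant $A$ with the following property. In the model \eqref{eqn:design}, run the SILA with $\delta_1=0$, $\delta_2=+\infty$ and any grid $\Lambda\subset[A(n\log n)^{1/2},\bar\lambda_n]$, where $\bar\lambda_n=o(n)$ is deterministic. Then:
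\begin{itemize}
\item[(i)] $\wh{\cS}$ equals $\{1\}$ or $\{1,2\}$ with probability $1-\cO(n^{-2})$, so Assumption~D of ZGL holds.
\item[(ii)] With $U,V_1,V_2$ independent standard normal variables, for every real $t$,
\[
\lim_{n\to\infty}\Pr(T_n\le t)=\frac34\Phi(t)+\frac14\Pr\left(\frac U{\sqrt2}-\frac{|V_1|+|V_2|}2\le t\right)>\Phi(t).
\]
\item[(iii)] $\sqrt n\{\E(\wh\beta_1)-\beta_1^*\}\to-(4\pi v)^{-1/2}$.
\end{itemize}
\end{Theorem}

Parts (ii) and (iii) contradict Theorems~1 and~2 of ZGL respectively. In particular, the one-sided CI with upper end $\wh\beta_1+\Phi^{-1}(1-\alpha)n^{-1/2}\wh\sigma_1$ has limiting coverage below $1-\alpha$ for every $\alpha\in(0,1)$. The reason is that each half selects the irrelevant second variable when its noise contrast is positive. The variable survives the intersection with limiting probability $1/4$, and in that case it pushes the estimate of $\beta^*_1$ down.

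\section{Discussion}
\label{sec:discussion}

On an admissible submodel, the BC-MLE has the normal limit and the bias orders in \eqref{eqn:claim1} and \eqref{eqn:claim2}, and these follow from one expansion of the MLE. They carry over to a sufficiently stable selection rule, but sure screening alone does not preserve them.

Our counterexample lies on the boundary of the irrepresentable condition of \citet{ZhaoYu}, a condition that ZGL expressly do not assume. This choice makes the limit independent of the grid and of the information criterion. The example uses $\delta_1=0$, which their theorems allow, whereas they recommend $\delta_1=n/12$ in balanced settings. It does not contradict their simulations. Whether \eqref{eqn:claim1} holds for their Gaussian designs with that tuning is not settled here, nor is the effect of using finitely many simulated samples in \eqref{eqn:bc}.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
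\section*{Supplementary Materials}

We use two classical inequalities. By \citet{Hoeffding}, a sum of independent variables with ranges of lengths $l_i$ exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum_il_i^2)$, and the same bound holds with $l_i=1$ for draws without replacement from a population of zeros and ones. By the Berry--Esseen theorem, if independent centered variables $Z_i$ have total variance one, then $\sup_t|\Pr(\sum_iZ_i\le t)-\Phi(t)|$ is at most an absolute constant times $\sum_i\E|Z_i|^3$.

\section{Proofs of Propositions~\ref{prop:normal} and~\ref{prop:bias}}

We drop the subscript $\cS$ and write $r\equiv r_n$ and $\eps\equiv(p/n)^{1/2}$, so that $\eps=o(r)$ and $\sqrt n\eps^2\to0$. Let $\cB$ be the closed ball of radius $2r$ centered at $\bb^*$. Put
\[
\bmu(\bg)\equiv\frac1n\sum_{i=1}^ng(\bx_i\trans\bg)\bx_i,\qquad\bxi_\bg\equiv\frac1n\sum_{i=1}^nY_i\bx_i-\bmu(\bg),\qquad\bQ_\bg\equiv-\tfrac12\bJ(\bg)^{-1}D^2\bmu(\bg).
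\]
Then $D\bmu=\bJ$ and $\bxi=\bxi_{\bb^*}$. Under $\E_\bg$, the vector $\bxi_\bg$ has mean zero and covariance $\bJ(\bg)/n$.

\medskip\noindent\textit{Smoothness.} For $k=1,2,3$ and unit vectors $\bu_0,\ldots,\bu_k$, H\"older's inequality and the fourth moment bound give
\[
|\bu_0\trans D^k\bmu(\bg)[\bu_1,\ldots,\bu_k]|\le\frac{\sup|g^{(k)}|}{n}\sum_{i=1}^n\prod_{l=0}^k|\bu_l\trans\bx_i|\le C .
\]
In the same way, $\|\bxi_\bg\|\le C$. On $\bT$, the eigenvalues of $\bJ$ lie in $[c_0^2,C]$. Since $D(\bJ^{-1})=-\bJ^{-1}(D\bJ)\bJ^{-1}$, the matrix $\bJ^{-1}$ and its first two derivatives are bounded by $C$ there. Hence $\bJ^{-1}$, $\bQ_\bg$, $1/\sigma$ and $D(\sigma^2)$ are bounded and Lipschitz on the convex set $\bT$, with constant $C$. Also $\|\bg\|\le C$ on $\bT$, because $g'(\bx_i\trans\bg)\ge c_0$ bounds each $|\bx_i\trans\bg|$ and $c_0\|\bg\|^2\le\max_i(\bx_i\trans\bg)^2$.

\medskip\noindent\textit{Noise.} The unit sphere has a $1/2$-net of at most $5^p$ points, and $\|\bxi_\bg\|$ is at most twice its largest inner product with a point of the net. Hoeffding's inequality, followed by integration in $t$, gives
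\begin{equation}\label{eqn:tail}
{\Pr}_\bg(\|\bxi_\bg\|\ge t)\le5^pe^{-cnt^2}\qquad\text{and}\qquad\E_\bg\|\bxi_\bg\|^k\le C\eps^k\quad(1\le k\le4).
\end{equation}

\begin{Lemma}\label{lem:b}
We have $\|\bfb(\bg)\|\le C\eps$ for $\bg\in\bT$. For $\bg\in\cB$, we have
\[
\|\bfb(\bg)\|\le C\eps^2,\qquad\|\bfb(\bg)-\bfb(\bb^*)\|\le C\eps^2(\|\bg-\bb^*\|+\eps),\qquad\|D\bfb(\bg)\|\le C\sqrt n\eps^2 .
\]
\end{Lemma}

\begin{proof}
Fix $\bg\in\bT$, and put $\bh\equiv\wt\bb-\bg$ and $\bw\equiv\bJ(\bg)^{-1}\bxi_\bg$. The gradient of the log-likelihood at $\wt\bb$ is $n\bxi_{\wt\bb}$, so optimality over the convex set $\bT$ gives $\bh\trans\bxi_{\wt\bb}\ge0$. Therefore $c_0^2\|\bh\|^2\le\bh\trans\{\bmu(\wt\bb)-\bmu(\bg)\}\le\bh\trans\bxi_\bg$, and with $C_1\equiv c_0^{-2}$,
\begin{equation}\label{eqn:crude}
\|\bh\|\le C_1\|\bxi_\bg\| .
\end{equation}
Taking expectations proves the first claim.

Now let $\bg\in\cB$. By \eqref{eqn:tail} and the condition on $r_n$, the event $\{C_1\|\bxi_\bg\|<r\}$ fails with $\Pr_\bg$-probability at most $n^{-2}\le\eps^4$. On this event $\wt\bb$ is interior to $\bT$, so it solves the score equation $\bmu(\bg+\bh)-\bmu(\bg)=\bxi_\bg$. Taylor's formula turns this into $\bh=\bw+\bQ_\bg[\bh,\bh]+\cO(\|\bh\|^3)$. Using \eqref{eqn:crude}, and then substituting the first relation below into the quadratic term, we get
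\begin{equation}\label{eqn:expand}
\bh=\bw+\cO(\|\bxi_\bg\|^2)\qquad\text{and}\qquad\bh=\bw+\bQ_\bg[\bw,\bw]+\cO(\|\bxi_\bg\|^3).
\end{equation}
Off the event, $\bh$ and $\bw$ are bounded by $C$. Since $\bw$ has mean zero and covariance $\bJ(\bg)^{-1}/n$, it follows that
\[
\bfb(\bg)=\frac1n\sum_{k=1}^p\bQ_\bg[\bfe_k,\bJ(\bg)^{-1}\bfe_k]+\cO(\eps^3).
\]
Each of the $p$ summands is bounded and Lipschitz in $\bg$ with constant $C$. This proves the next two claims.

Finally, $\E_\bg(\wt\bb)$ is a finite sum over the outcomes, and differentiating their probabilities gives the usual score identity $D\E_\bg(\wt\bb)=n\E_\bg(\bh\bxi_\bg\trans)$. As $n\E_\bg(\bw\bxi_\bg\trans)$ is the identity matrix, $D\bfb(\bg)=n\E_\bg\{(\bh-\bw)\bxi_\bg\trans\}$. By \eqref{eqn:tail} and \eqref{eqn:expand}, $\E_\bg\|\bh-\bw\|^2\le C\eps^4$, while $\bxi_\bg$ has variance at most $C/n$ in every direction. The Cauchy--Schwarz inequality gives the last claim.
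\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
The event $\cG$ is the one used in Lemma~\ref{lem:b} with $\bg=\bb^*$, so $\Pr(\cG^c)\le n^{-2}$. On $\cG$, by \eqref{eqn:crude} and the lemma, the map $F(\bg)\equiv\wt\bb-\bfb(\bg)$ satisfies
\[
\|F(\bg)-\bb^*\|\le C_1\|\bxi\|+C\eps\le2r\qquad\text{for all }\bg\in\bT .
\]
Thus $F$ maps $\bT$ into $\cB$, and it is a contraction on $\cB$ because $\sqrt n\eps^2\to0$. It therefore has a unique fixed point in $\bT$, to which the iterates converge.

Whether it is the fixed point or an iterate, $\wh\bb=F(\bar\bg)$ for some $\bar\bg\in F(\bT)\cup\{\wt\bb\}$. Such a point lies in $\cB$ and satisfies $\|\bar\bg-\bb^*\|\le C(\|\bxi\|+\eps)$. Lemma~\ref{lem:b} now gives the comparison announced in Section~\ref{sec:contributions}:
\begin{equation}\label{eqn:key}
\wh\bb=\wt\bb-\bfb(\bb^*)+\cO\{\eps^2(\|\bxi\|+\eps)\}\qquad\text{on }\cG .
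\end{equation}
Together with \eqref{eqn:expand} and $\|\bfb(\bb^*)\|\le C\eps^2$, this yields $\wh\bb-\bb^*=\bJ(\bb^*)^{-1}\bxi+\cO(\|\bxi\|^2+\eps^2)$. Since $1/\sigma$ is bounded and Lipschitz, \eqref{eqn:TL} follows. By \eqref{eqn:tail}, its right side has mean at most $C\sqrt n\eps^2\to0$.

Lastly, $L=n^{-1/2}\sum_i({\bf a}\trans\bx_i)(Y_i-\E Y_i)$ with ${\bf a}\equiv\bJ(\bb^*)^{-1}\bu/\sigma(\bb^*)=\cO(1)$. Its variance is one, and the third absolute moments of its terms sum to at most $Cn^{-1/2}$. The Berry--Esseen theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
The vectors $\wh\bb$, $\wt\bb$ and $\bfb(\bb^*)$ are bounded by $C$, so the event $\cG^c$ contributes $\cO(\eps^4)$ to each expectation below. The mean of $\wt\bb-\bfb(\bb^*)$ is exactly $\bb^*$. Hence \eqref{eqn:key} and \eqref{eqn:tail} give $\E(\wh\bb)-\bb^*=\cO(\eps^3)$. With \eqref{eqn:crude}, they also give $\E\|\wh\bb-\bb^*\|^2\le C\eps^2$. Since $D(\sigma^2)$ is bounded and Lipschitz,
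\[
|\E\{\sigma^2(\wh\bb)\}-\sigma^2(\bb^*)|\le C\|\E(\wh\bb)-\bb^*\|+C\,\E\|\wh\bb-\bb^*\|^2\le C\eps^2.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:normal} and~\ref{thm:bias}}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
(i) Conditioning on $\cS^\circ$ does not change the law of the responses, and the bounds in Proposition~\ref{prop:normal} are uniform over admissible submodels. Hence $T_{\cS^\circ}\overset{D}{\to}\mathcal N(0,1)$. Moreover, $\Pr(T_n\ne T_{\cS^\circ})\le\eta_n\to0$.

(ii) A union bound in \eqref{eqn:tail} gives
\[
\max_{\cS\in\cF_n}\|\bxi_\cS\|^2=\cO_p\{(p_n+\log|\cF_n|)/n\}=o_p\{\min(n^{-1/2},r_n^2)\}.
\]
Thus, with probability tending to one, $\cG_\cS$ occurs for all $\cS\in\cF_n$. By \eqref{eqn:TL}, $\max_{\cS\in\cF_n}|T_\cS-L_\cS|\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
As noted before Lemma~\ref{lem:b}, Assumption~B$'$ bounds both $\|\bg\|$ and $\sigma^2_\cS(\bg)$ on $\bT_\cS$. So $\wh\beta_{j_0}$, $\wh\sigma^2_{j_0}$ and $\sigma^2_{j_0}$ are bounded by $C$, and replacing $\wh{\cS}$ by $\cS^\circ$ changes their expectations by at most $C\eta_n$. Now apply Proposition~\ref{prop:bias} conditionally on $\cS^\circ$.
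\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}

Here $C$ denotes absolute constants. For a half $\cI\in\{\cI_1,\cI_2\}$, let $m_\pm$ be the number of $i\in\cI$ with $z_i=\pm1$, and let $\bar Y_\pm$ be the corresponding mean responses. Put $a_n\equiv(n\log n)^{1/2}$. Let $\cE$ be the event that, in both halves,
\[
|m_\pm-n/4|\le a_n,\qquad m_\pm|\bar Y_\pm-\theta|\le a_n,\qquad\Big|\sum_{i\in\cI}x_{ij}(Y_i-\theta)\Big|\le a_n\quad\text{for all }j\ge3 .
\]
By Hoeffding's inequality, each of these inequalities fails with probability at most $2n^{-4}$. As $d\le n^2$, we have $\Pr(\cE^c)=\cO(n^{-2})$.

\medskip\noindent\textit{Part (i).} We solve the Lasso explicitly on $\cE$. Fix a half $\cI$ and $\lambda\in[Aa_n,\bar\lambda_n]$, and put $\tau\equiv\lambda/2$. A vector $\bb$ is a solution if and only if the scores $s_j\equiv\sum_{i\in\cI}x_{ij}\{Y_i-g(\bx_i\trans\bb)\}$ satisfy $|s_j|\le\tau$ for all $j$, with $s_j=\tau\,\text{sign}(\beta_j)$ whenever $\beta_j\ne0$. Define
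\begin{equation}\label{eqn:Delta}
\rho_\pm\equiv\bar Y_\pm-\frac{\tau}{2m_\pm},\qquad\Delta\equiv\rho_+-\rho_-=\bar Y_+-\bar Y_-+\frac{\tau(m_+-m_-)}{2m_+m_-}.
\end{equation}
For large $n$ we have $\tau\le n$, so $|\Delta|\le Ca_n/n$. Set $f_\pm\equiv\rho_\pm$ if $\Delta>0$, and otherwise set $f_+=f_-\equiv(m_+\rho_++m_-\rho_-)/(m_++m_-)$. In both cases $|f_\pm-\rho_\pm|\le|\Delta|$, and therefore
\begin{equation}\label{eqn:f}
m_\pm|f_\pm-\theta|\le\tau/2+Ca_n .
\end{equation}
Since $\tau=o(n)$ and $\theta>1/2$, it follows that $1/2<f_-\le f_+<1$ for large $n$. Define $\bb$ by $g(\beta_1)=f_-$, $g(\beta_1+2\beta_2)=f_+$ and $\beta_j=0$ for $j\ge3$. Then $\beta_1>0$ and $\beta_2\ge0$, with $\beta_2>0$ exactly when $\Delta>0$.

The residuals in the two groups sum to $\tau/2+m_\pm(\rho_\pm-f_\pm)$. From this and \eqref{eqn:f},
\[
s_1=\tau,\qquad s_2=\tau+2m_+(\rho_+-f_+),\qquad|s_j|\le a_n+\frac12\sum_\pm m_\pm|f_\pm-\theta|\le\frac\tau2+Ca_n\quad(j\ge3).
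\]
If $\Delta>0$, then $s_2=\tau$. Otherwise $\Delta\le\rho_+-f_+\le0$, so $\tau-Ca_n\le s_2\le\tau$. For $A$ large enough, $\bb$ is therefore a solution, and $|s_j|<\tau$ for $j\ge3$.

The loss is strictly convex in the linear predictors, so all solutions have the same linear predictors and hence the same scores. All solutions thus vanish for $j\ge3$. The first two columns are linearly independent on $\cI$, so the solution is unique. Consequently, on $\cE$ and for every $\lambda\in[Aa_n,\bar\lambda_n]$, the support is $\{1,2\}$ if $\Delta>0$ and $\{1\}$ otherwise. Its size lies strictly between $\delta_1$ and $\delta_2$, and (i) follows.

\medskip\noindent\textit{Part (ii).} Define
\[
U_n\equiv\frac{\sum_{i=1}^n(Y_i-\theta)}{(nv)^{1/2}}\qquad\text{and}\qquad V_{q,n}\equiv\frac{\sum_{i\in\cI_q}z_i(Y_i-\theta)}{(nv/2)^{1/2}}\quad(q=1,2).
\]
The counts $m_\pm$ are hypergeometric, so $m_\pm=n/4+\cO_p(n^{1/2})$. Given the split, the three variables above have variance one and $V_{1,n},V_{2,n}$ are independent. The covariance of $U_n$ and $V_{q,n}$ is $\sqrt2(m_+-m_-)/n$, with the counts of $\cI_q$, and tends to zero in probability. The summands are uniformly $\cO(n^{-1/2})$, so the central limit theorem gives $(U_n,V_{1,n},V_{2,n})\overset{D}{\to}(U,V_1,V_2)$.

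The last term in \eqref{eqn:Delta} is $\cO_p(\bar\lambda_nn^{-3/2})=o_p(n^{-1/2})$, uniformly in $\lambda$. On the half $\cI_q$ we thus have $\sqrt n\Delta=(8v)^{1/2}V_{q,n}+o_p(1)$, uniformly in $\lambda$. Hence, with probability tending to one, the supports do not depend on $\lambda$, and $\wh{\cS}=\{1,2\}$ exactly when $V_{1,n}>0$ and $V_{2,n}>0$.

At the true parameter, the two submodels have information $v$ and $v\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Their variances for the first coordinate are $1/v$ and $2/v$, and
\[
L_{\{1\}}=U_n,\qquad L_{\{1,2\}}=\frac{\sum_{i=1}^n(1-z_i)(Y_i-\theta)}{(2nv)^{1/2}}=\frac{U_n}{\sqrt2}-\frac{V_{1,n}+V_{2,n}}2 .
\]
Let $I$ be the indicator of $\{V_1>0,V_2>0\}$ and put $W\equiv U/\sqrt2-(V_1+V_2)/2$. Theorem~\ref{thm:normal}(ii), with $\cF_n=\{\{1\},\{1,2\}\}$, and the continuous mapping theorem give
\[
T_n\overset{D}{\to}(1-I)U+IW .
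\]
Here $I$ is independent of $U$ and has mean $1/4$. Given $I=1$, the variable $W$ has the law of $W'\equiv U/\sqrt2-(|V_1|+|V_2|)/2$. This is the stated limit. Finally, $W$ is standard normal, $W'\le W$ and $\Pr(W'\le t<W)>0$, which gives the strict inequality.

\medskip\noindent\textit{Part (iii).} By Proposition~\ref{prop:bias}, the BC-MLE is consistent in both submodels, and hence so are the plug-in variances. The argument for (ii) then gives
\[
\sqrt n(\wh\beta_1-1)\overset{D}{\to}v^{-1/2}(1-I)U+(2/v)^{1/2}IW .
\]
The limit has mean $-\frac14(2/v)^{1/2}\E|V_1|=-(4\pi v)^{-1/2}$. Since $|\wh\beta_1-1|\le3$ always, Proposition~\ref{prop:bias} also gives
\[
n\E(\wh\beta_1-1)^2\le\sum_{\cS\in\cF_n}n\E\|\wh\bb_\cS-\bb^*_\cS\|^2+9n\Pr(\cE^c)\le C .
\]
The sequence $\sqrt n(\wh\beta_1-1)$ is therefore uniformly integrable, and its means converge to the mean of the limit. \qed

\end{document}
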